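# In-Sample Kernels Are Minimax Optimal for Long-Horizon Off-Policy Evaluation of Deterministic RL Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In-sample off-policy evaluation (OPE) replaces a deterministic target policy by a nonnegative kernel over the logged actions. With $d$-dimensional actions this gives a mean squared error (MSE) of order $n^{-4/(d+4)}$. In a bandit, extrapolation does better whenever the Q-function has more than two derivatives, so staying in-sample is costly. We ask whether it is also costly in reinforcement learning (RL), and show that at long horizons it is not.

For finite state spaces and any symmetric convex class of advantage functions, we express the minimax risk as a bias–variance trade-off over kernels with negative mass below $(1-\gamma)/(2\gamma)$. As a consequence, no estimator improves on $n^{-4/(d+4)}$ until $n$ reaches $(1-\gamma)^{-(d+4)/2}$, even if the Q-function is known to be exactly quadratic in the action. We determine the rate on both sides of this threshold. At long horizons, an in-sample Epanechnikov kernel with a Mahalanobis metric attains the exact constant in the sample complexity. Finally, the Hessian-based kernel metric can be learned consistently if and only if $n(1-\gamma)^{(d+4)/2}\to\infty$.

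## 1 Introduction

When actions are continuous, a deterministic target policy almost surely chooses actions that are absent from the offline data. Its value must be inferred from other actions. One can average the outcomes of nearby logged actions, or fit a model of the Q-function and extrapolate.

Lee et al. (2024) take the first route. Their method, KMIFQE, resamples logged actions with probabilities proportional to kernel importance ratios, and shapes the kernel using the action Hessian of the learned Q-function. Resampling requires a nonnegative kernel. With bandwidth $h$, its bias is generally of order $h^2$ and its variance of order $1/(nh^d)$, which gives the MSE $n^{-4/(d+4)}$.

Regression theory suggests that this is wasteful. If the Q-function has $\beta>2$ derivatives in the action, signed kernels achieve $n^{-2\beta/(2\beta+d)}$ in a bandit (Stone, 1980). If it is quadratic, least squares achieves $1/n$. This leads to our question:

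> How much does in-sample evaluation lose, against the best possible estimator, when the Q-function of the target policy is very smooth?

The answer depends on the horizon. Our contribution has four parts.

1. **A formula for the minimax risk (Theorem 1).** Up to a factor $O(\sqrt{\log S})$, where $S$ is the number of states, no estimator beats a kernel backup whose negative mass is below $(1-\gamma)/(2\gamma)$.
2. **Sharp rates in sample size and horizon (Theorem 2).** Smoothness beyond two derivatives is of no use when $n\le(1-\gamma)^{-(d+4)/2}$. For larger $n$, using it costs a factor $(1-\gamma)^{-d(1/2-1/\beta)}$ in samples.
3. **Exact optimality (Theorem 3).** If the required accuracy $\epsilon$ is at least $1-\gamma$, an in-sample estimator has the optimal sample complexity up to a factor $1+o(1)$.
4. **The cost of metric learning (Theorem 4).** The effective sample size for learning the kernel metric is $n(1-\gamma)^{(d+4)/2}$.

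## 2 Related Work

**Kernel relaxation of deterministic policies.** Kallus & Zhou (2018) introduced kernel importance sampling for contextual bandits. Lee et al. (2022; 2024) added local metrics, building on Noh et al. (2010). Kallus & Uehara (2020) obtained MSE $n^{-4/5}$ for scalar actions and finite horizons, assuming smooth rewards and transitions and rates for nuisance estimators. Haußmann et al. (2026) obtain matching exponents in the sample size for Bellman-complete fitted Q-iteration with $\beta\le2$. These works do not determine whether further smoothness of the Q-function can be used at long horizons.

**Smooth Q-functions.** Mou et al. (2023) give one-step minimax rates for deterministic policies that improve with smoothness. Chen & Qi (2022) estimate a smooth Q-function and its derivatives at the rates of nonparametric regression. They fix $\gamma$ and assume a bounded next state–action density under the target policy, which excludes deterministic targets. For such targets, we show that the horizon enters with a power that grows with $d$.

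**Extrapolation and bootstrapping.** Backups with nonnegative weights are contractions (Gordon, 1995; Ormoneit & Sen, 2002). Signed weights with $\ell_1$ norm close to one are also known to suffice for stability (Tsitsiklis & Van Roy, 1996; Zanette et al., 2019). Our upper bound uses this idea, and Theorem 1 supplies a converse that covers all estimators.

Our lower bounds use transitions that cancel the Q-function in the Bellman equation. This mechanism appears in Amortila et al. (2020) and Zanette (2021), and the latter is the closest earlier result. For linear features in a $p$-dimensional ball, it hides the reward in an unknown spherical cap and shows that roughly $(1-\gamma)^{-(p-1)/2}$ noiseless queries are necessary. Here the target action is known and covered by the behavior policy. We show that the cancellation is the convex dual of kernel design, which yields matching bounds for every symmetric convex class.

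**Linear functionals.** Duality between linear estimators and two-point lower bounds is due to Donoho & Liu (1991). The Epanechnikov kernel is classically optimal among linear smoothers when only a second-order Taylor bound is known (Fan et al., 1997). In regression this optimality disappears for smoother functions. Theorem 3 shows that in RL it persists even for quadratics.

## 3 Background

Consider a Markov decision process (MDP) with states $\{1,\dots,S\}$, where $S\ge2$, discount $\gamma\in(0,1)$, and a known initial distribution $p_0$. We describe an action by its offset $u=a-\tilde\pi(s)\in\mathcal U$ from the deterministic target policy $\tilde\pi$, so the target action is $u=0$. The state value, advantage function and normalized policy value are

$$
V^\pi(s)=Q^\pi(s,0),\qquad f_s(u)=Q^\pi(s,u)-V^\pi(s),\qquad J=(1-\gamma)\sum_sp_0(s)V^\pi(s).
$$

For each state $s$ we observe $n$ independent transitions $(u,r,s')$, with $u$ drawn from a known behavior policy $\mu_s$. We write $\|\cdot\|_s$ for the norm of $L^2(\mu_s)$.

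**Assumption 1.** Rewards lie in $[-1,1]$, and $\max_sV^\pi(s)-\min_sV^\pi(s)\le1$.

This keeps the noise bounded as $\gamma\to1$. For each $s$, the temporal difference (TD) variable

$$
Z=r+\gamma V^\pi(s')-V^\pi(s)
$$

lies in an interval of length $3$ and satisfies $|Z|\le3$ and $\mathbb E[Z\mid s,u]=f_s(u)$. The horizon effects below are therefore not caused by growing variance.

**Assumption 2.** Every $f_s$ belongs to a known convex set $\mathcal F=-\mathcal F$ of measurable functions with $f(0)=0$ and $|f|\le3$.

Nothing further is assumed about rewards or transitions. The minimax risk is

$$
\mathcal R_n(\mathcal F)=\inf_{\hat J}\sup\big(\mathbb E(\hat J-J)^2\big)^{1/2},
$$

where the supremum is over MDPs and initial distributions satisfying both assumptions.

### 3.1 In-sample TD learning and signed weights

A *weight* at state $s$ is a function $w\in L^2(\mu_s)$ with $\mathbb E_{\mu_s}w=1$. A kernel $K$ gives the weight $K/\mu_s$. Write $w=w^+-w^-$ for its positive and negative parts, and define its worst-case bias and negative mass by

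$$
b(w)=\sup_{f\in\mathcal F}\mathbb E_{\mu_s}[wf],\qquad N(w)=\mathbb E_{\mu_s}w^-.
$$

On a sample from state $s$, put

$$
\widehat{\mathbb E}_s[Y]=(1+N(w))\frac{\sum_iw^+(u_i)Y_i}{\sum_iw^+(u_i)}-N(w)\frac{\sum_iw^-(u_i)Y_i}{\sum_iw^-(u_i)}.
$$

A ratio with zero denominator is replaced by $Y_1$. Given a weight $w_s$ for each state, solve

$$
\hat V(s)=\widehat{\mathbb E}_s[r+\gamma\hat V(s')]\quad\text{for all }s,\qquad \hat J=(1-\gamma)\sum_sp_0(s)\hat V(s). \tag{1}
$$

We call this estimator *in-sample* if all weights are nonnegative. It then uses the resampling probabilities of KMIFQE, with one Q-value stored per logged transition.

The backup in (1) is a contraction in the supremum norm if $\gamma(1+2N(w_s))<1$ for all $s$, that is, if

$$
N(w_s)<\eta:=\frac{1-\gamma}{2\gamma}.
$$

### 3.2 Kernel metrics

Let $H=H_+-H_-$ be a nonsingular symmetric matrix whose positive and negative parts have ranks $d_+$ and $d_-$. The metric of Lee et al. (2024, Proposition 3) is

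$$
A^*(H)=\frac{d_+H_++d_-H_-}{\det(d_+H_++d_-H_-)^{1/d}}. \tag{2}
$$

It minimizes the leading bias $|\operatorname{tr}(A^{-1}H)|$ over positive definite $A$ with determinant one. KMIFQE applies (2) to the Hessian of its current approximation of $Q^\pi$.

## 4 Minimax optimality of in-sample TD learning

### 4.1 Risk derivation

For a weight with $N(w)<\eta$, define the cost

$$
\phi_s(w)=\frac{b(w)+\|w\|_s/\sqrt n}{1-N(w)/\eta}.
$$

The numerator is the usual sum of bias and standard deviation. The denominator accounts for the amplification of errors by negative weights.

Let $L$ be the smallest odd integer with $L\ge\max\{3,\log_2S\}$. The *median version* of (1) splits each state's sample into $L$ blocks and takes the median of the $L$ backups.

**Proposition 1.** *Under Assumptions 1–2, if $n\ge L$ and $N(w_s)<\eta$ for all $s$, the median version of (1) satisfies*

$$
(1-\gamma)\big(\mathbb E\|\hat V-V^\pi\|_\infty^2\big)^{1/2}\le84\sqrt L\,\max_s\phi_s(w_s).
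$$

The proof is in Appendix A.1. The restriction $N(w)<\eta$ comes from a contraction argument, so one might expect another method, such as solving the Bellman equation by least squares, to avoid it. No method does.

**Theorem 1.** *Let $\mathcal U$ be any measurable space with a distinguished point $0$, and let all $\mu_s$ equal one arbitrary distribution $\mu$. Put*

$$
\Phi_n=\min\Big\{1,\ \inf_{w:\ \mathbb E_\mu w=1,\ N(w)<\eta}\ \frac{b(w)+\|w\|_{L^2(\mu)}/\sqrt n}{1-N(w)/\eta}\Big\}.
$$

*Then for every $n$, every $\gamma$ and every class $\mathcal F$ as in Assumption 2,*

$$
\Phi_n/32\le\mathcal R_n(\mathcal F)\le84\sqrt L\,\Phi_n.
$$

Thus a nearly optimal estimator can always be found whose negative mass is below $\eta$, which is about $0.005$ when $\gamma=0.99$. The lower bound combines a two-state construction with a separation argument in $L^2(\mu)$ (Appendices A.2–A.3). Appendix A.3 also treats function classes that couple different states.

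### 4.2 Optimal rates

**Assumption 3.** The action set is $\mathcal U=[0,1]^k\times[-1,1]^{d-k}$, and each $\mu_s$ has a density between two positive constants.

Here $k$ counts the coordinates in which the target action sits at an actuator limit. An interior target has $k=0$.

For $2\le\beta<\infty$, let $m=\lceil\beta\rceil-1$. The class $\mathcal F_\beta$ consists of functions with $f(0)=0$ whose partial derivatives of orders $0,\dots,m$ are bounded by $1$, and whose derivatives of order $m$ are $(\beta-m)$-Hölder with constant $1$.

The class $\mathcal F_\infty$ consists of polynomials of degree at most a fixed $m\ge2$, with $f(0)=0$ and $|f|\le1$. Exponents at $\beta=\infty$ are understood as limits. Implied constants depend on $S$, $d$, the class and the density bounds, but never on $n$ or $\gamma$.

**Theorem 2.** *Under Assumption 3, for $2\le\beta\le\infty$, uniformly in $n\ge1$ and $\gamma\in[1/2,1)$,*

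$$
\mathcal R_n(\mathcal F_\beta)^2\asymp\min\Big\{n^{-\frac4{d+k+4}},\ \Big(n(1-\gamma)^{\frac{d+k}2-\frac d\beta}\Big)^{-\frac{2\beta}{2\beta+d}}\Big\}.
$$

*If $n\le(1-\gamma)^{-(d+k+4)/2}$, the first term is the minimum and an in-sample estimator attains it.*

For an interior target and a quadratic Q-function, the minimax MSE is of order

$$
\min\big\{n^{-4/(d+4)},\ n^{-1}(1-\gamma)^{-d/2}\big\}.
$$

A parametric model therefore has a nonparametric rate over a long range of sample sizes. For $\gamma=0.99$ and $d=6$, the threshold is $10^{10}$, ignoring constants. Targets at actuator limits are harder still, because boundary correction also needs negative weights.

The reason is visible in a simple example. Suppose that in a good state the mean reward is $(\epsilon-|u|^2)_+$. Suppose also that the agent falls, with probability $(|u|^2-\epsilon)_+/\gamma$, into a state whose value is lower by one. The two kinks cancel, and $Q^\pi(s,u)=V^\pi(s)-|u|^2$.

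Negating all rewards changes $J$ from $\epsilon$ to $-\epsilon$, and changes the Q-function over the whole action set. Yet the data change only where $|u|^2<\epsilon$. Distinguishing the two MDPs therefore takes order $\epsilon^{-2-d/2}$ samples.

The proof is in Appendix A.4. It also shows that the lower bound needs neither kinks nor a slowly mixing behavior policy.

### 4.3 Optimal bandwidth and metric

Let Assumption 3 hold with $k=0$ and densities continuous at $0$. Fix noise levels $\sigma_s\in(0,1]$ and matrices $M_s\succ0$ such that $q_s(u):=\frac12u^\top M_su\le\frac12$ on $\mathcal U$.

Let $\mathcal C$ consist of the MDPs satisfying Assumption 1 for which there are vectors $\zeta_s$ with

$$
|f_s(u)-\zeta_s^\top u|\le q_s(u),\qquad \operatorname{Var}(Z\mid s,u)\le\sigma_s^2+q_s(u).
$$

The first condition holds whenever the action Hessian lies between $-M_s$ and $M_s$. Let $\mathcal C_{\rm quad}\subset\mathcal C$ be the much smaller class in which every $f_s$ is one of $q_s$, $-q_s$ and $0$.

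For either class, let $n^*(\epsilon,\alpha)$ be the smallest $n$ for which some estimator satisfies $\mathbb P(|\hat J-J|\ge\epsilon)\le\alpha$ throughout the class. Let $\omega_d$ be the volume of the unit ball.

**Theorem 3.** *As $\epsilon,\alpha\to0$, uniformly in $\gamma\in[1-\epsilon,1)$, both $\mathcal C$ and $\mathcal C_{\rm quad}$ have*

$$
n^*(\epsilon,\alpha)=(1+o(1))\,\frac{(d+2)(d+4)}{2^{d/2+2}\,\omega_d}\ \max_s\frac{\sigma_s^2\sqrt{\det M_s}}{\mu_s(0)}\ \frac{\log(1/\alpha)}{\epsilon^{(d+4)/2}}.
$$

*This is attained by the in-sample estimator (1) with*

$$
K_s(u)\propto\Big(1-\frac{u^\top A_su}{h_s^2}\Big)_+,\qquad A_s=A^*(M_s),\qquad h_s^2=\frac{2\epsilon}{(\det M_s)^{1/d}}.
$$

In this regime, knowing that the advantage function is one of three given quadratics saves only a vanishing fraction of the samples. The optimal metric has the form (2), applied to the known curvature bound. The proof is in Appendix A.5.

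### 4.4 Error analysis of metric learning

A metric fitted to the true Hessian can have a smaller bias than one fitted to a bound. For an indefinite Hessian it removes the leading bias entirely. We now determine when that metric can be estimated.

**Theorem 4.** *Let Assumption 3 hold with $k=0$ and $d\ge2$, and let $2<\beta\le\infty$. Consider MDPs satisfying Assumptions 1–2 with $\mathcal F_\beta$, in which all eigenvalues of $H=\nabla_u^2Q^\pi(1,0)$ have modulus at least a sufficiently small fixed $\lambda_0>0$. Uniformly in $n\ge1$ and $\gamma\in[1/2,1)$,*

$$
\inf_{\hat A}\sup\ \mathbb E\|\hat A-A^*(H)\|\asymp\min\Big\{1,\ \big(n(1-\gamma)^{(d+4)/2}\big)^{-\frac{\beta-2}{2\beta+d}}\Big\}.
$$

This is the regression rate for a second derivative, with $n$ replaced by $n(1-\gamma)^{(d+4)/2}$. Uniformly consistent metric learning is possible exactly when this quantity diverges, even for quadratic Q-functions. The threshold is the one at which extrapolation starts to help in Theorem 2. The proof is in Appendix A.6.

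## 5 Conclusion

We determined how much extrapolation can help in evaluating a deterministic policy when structural assumptions concern only its Q-function. The useful negative mass of a kernel is at most of order $1-\gamma$. At long horizons, in-sample evaluation is therefore optimal in both rate and constant, while the Hessian-based metric cannot be learned in the worst case.

Our upper bounds use finitely many states and a known behavior policy. The lower bounds do not cover the stronger assumption that rewards and transitions themselves have more than two bounded derivatives. They also do not rule out gains from metric learning on particular MDPs.

## Appendix A: Derivations and proofs

### A.1 Proof of Proposition 1

The coefficients of $\widehat{\mathbb E}_s$ sum to one, and their absolute values sum to at most $1+2N(w_s)$. A median commutes with translations and is $1$-Lipschitz in the supremum norm. The median backup is therefore a contraction, and $\hat V$ exists.

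Let $\xi_s$ be the median of the block values of $\widehat{\mathbb E}_s[Z]$. Then

$$
|\hat V(s)-V^\pi(s)|\le|\xi_s|+\gamma(1+2N(w_s))\|\hat V-V^\pi\|_\infty .
$$

Apply this at a state with the largest error. Since $1-\gamma(1+2N)=(1-\gamma)(1-N/\eta)$,

$$
(1-\gamma)\|\hat V-V^\pi\|_\infty\le\max_s\frac{|\xi_s|}{1-N(w_s)/\eta}. \tag{3}
$$

This also holds with a single block.

Consider a block of size $n'\ge n/(2L)$. We use the usual argument for self-normalized importance sampling (Agapiou et al., 2017). Let $z$ be $w_s^+$ or $w_s^-$, with mean $\bar z>0$ and sample mean $\hat z$. Let $\bar Z=\mathbb E[zZ]/\bar z$, and let $\hat Z$ be the corresponding sample ratio. Even when $\hat z=0$,

$$
\bar z(\hat Z-\bar Z)=(\bar z-\hat z)(\hat Z-\bar Z)+\frac1{n'}\sum_iz(u_i)(Z_i-\bar Z).
$$

Since $Z$ lies in an interval of length $3$, each term on the right has root mean square at most $3\|z\|_s/\sqrt{n'}$. Summing over both parts, $\widehat{\mathbb E}_s[Z]-\mathbb E[w_sf_s]$ has root mean square at most

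$$
\tau_s=12\|w_s\|_s\sqrt{L/n}.
$$

Put $X=\max_s|\xi_s-\mathbb E[w_sf_s]|/\tau_s$. If a median deviates by more than $x\tau_s$, so do at least half of the independent blocks. Chebyshev's inequality and a union bound give, for $x\ge4$,

$$
\mathbb P(X>x)\le S\,2^Lx^{-L}\le(4/x)^L\le(4/x)^3 .
$$

Hence $\mathbb EX^2\le48$. The right side of (3) is at most $\max\{1,12\sqrt L\,X\}\max_s\phi_s(w_s)$. The claim follows from $1+144\cdot48L\le84^2L$. ∎

### A.2 A two-state construction

**Proposition 2.** *Let $0<e\le1/16$, and let $f,f_0,\chi$ be measurable functions with*

$$
f(0)=f_0(0)=0,\qquad |f|\le\tfrac14,\qquad|f_0|\le\tfrac18,\qquad 0\le\chi\le\min\{e/\eta,\tfrac14\}.
$$

*Suppose that $g=f+e+\chi$ satisfies $n\|g\|_s^2\le1/40$ for $s=1,2$. Then there are two MDPs $\mathcal M_\pm$ satisfying Assumption 1, with identical transitions, such that:*

1. *their policy values are $\pm e$;*
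2. *their advantage functions are $f_0\pm f$ at state 1, $f_0\mp\lambda f$ at state 2 for some $\lambda\in[0,1]$, and $f_0$ elsewhere;*
3. *the laws of their datasets are within total variation distance $1/2$.*

By item 3 and Le Cam's two-point argument, if a quantity differs by $2x$ between $\mathcal M_+$ and $\mathcal M_-$, then every estimator of it errs by at least $x$ with probability at least $1/4$ in one of them.

*Proof.* Set

$$
v=\frac e{1-\gamma},\qquad\Delta=\min\{2v,\tfrac12\},\qquad\lambda=\frac{\Delta-e}{e+\gamma\Delta},\qquad p(u)=\frac{\chi(u)}{\gamma\Delta}.
$$

Since $\Delta\ge2e$ and $(1-\gamma)\Delta\le2e$, we have $\lambda\in[0,1]$. If $\Delta=2v$, then $\gamma\Delta=e/\eta$. Otherwise $1-\gamma<4e\le1/4$, so $\gamma\Delta>1/4$. In both cases

$$
\gamma\Delta\ge\min\{e/\eta,\tfrac14\}, \tag{4}
$$

and hence $p\in[0,1]$.

Let $p_0$ be the point mass at state 1. Rewards take values $\pm1$ and are conditionally independent of the next state. Define $\mathcal M_\pm$ as follows.

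| State | Mean reward | Next state |
|---|---|---|
| $1$ | $f_0\pm g$ | $2$ with probability $p$, otherwise $1$ |
| $2$ | $f_0\mp\lambda g$ | $2$ with probability $\lambda(1-p)$, otherwise $1$ |
| $s\ge3$ | $f_0$ | $1$ |

We claim that $V^\pi=\pm(v,\ v-\Delta,\ \gamma v,\dots,\gamma v)$. The backups of this vector at states 1 and 2 equal $f_0\pm B_1$ and $f_0\pm B_2$, where

$$
\begin{aligned}
B_1&=g+\gamma v-\chi=v+f,\\
B_2&=-\lambda g+\gamma v-\lambda(\gamma\Delta-\chi)=\gamma v-\lambda(e+\gamma\Delta)-\lambda f=v-\Delta-\lambda f.
\end{aligned}
$$

At the other states they equal $f_0\pm\gamma v$. Setting $u=0$ verifies the Bellman equation, which proves the claim and items 1–2. Since $\gamma v=v-e$, the span of $V^\pi$ is $\Delta\le1/2$.

The Kullback–Leibler divergence between $\pm1$ variables with means $x$ and $y$ is at most $(x-y)^2/(1-y^2)$. All means in the table have modulus at most $11/16$. The divergence between the datasets is therefore at most $10n(\|g\|_1^2+\|g\|_2^2)\le1/2$, where the subscripts denote states. Pinsker's inequality gives item 3. ∎

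### A.3 Proof of Theorem 1

**Upper bound.** The estimator $\hat J=0$ has risk at most $1$. Together with Proposition 1, this proves the bound for $n\ge L$. For $n<L$, every weight has $\|w\|\ge1$, so $\sqrt L\,\Phi_n\ge1$ and $\hat J=0$ suffices.

**Lower bound.** Write $\Phi=\Phi_n$. For every $w\in L^2(\mu)$,

$$
b(w)+\frac{\|w\|}{\sqrt n}+\frac\Phi\eta N(w)\ \ge\ \Phi\,\mathbb E_\mu w. \tag{5}
$$

If $\mathbb E_\mu w=1$ and $N(w)<\eta$, this follows from the definition of $\Phi$. If $\mathbb E_\mu w=1$ and $N(w)\ge\eta$, the third term suffices. Positive homogeneity covers all $w$ with positive mean, and the remaining case is trivial.

Since $\mathcal F=-\mathcal F$, the left side of (5) is the support function of the convex set

$$
\{z-f-\chi:\ \|z\|\le n^{-1/2},\ f\in\mathcal F,\ 0\le\chi\le\Phi/\eta\}\subset L^2(\mu).
$$

By the separation theorem, the constant function $\Phi$ lies in the closure of this set. Hence there are $f\in\mathcal F$ and $0\le\chi\le\Phi/\eta$ with

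$$
\|f+\Phi+\chi\|\le2/\sqrt n.
$$

Replace $\chi$ by the pointwise minimizer $\min\{(-f-\Phi)_+,\Phi/\eta\}$. This does not increase the norm, and now $\chi\le3$.

Apply Proposition 2 to $e=\Phi/16$, $f/16$, $\chi/16$ and $f_0=0$. Its hypotheses hold, with $n\|g\|^2\le1/64$. All resulting advantage functions belong to $\mathcal F$, by convexity and symmetry. Thus $\mathcal R_n\ge e/2=\Phi/32$. ∎

**Function approximation across states.** Suppose that states are pairs $(i,x)\in\{1,2\}\times\mathcal X$, with $\mathcal X$ finite. For each mode $i$ we observe $n$ transitions with $(x,u)$ drawn from a known distribution $\nu$. Keep Assumption 1. In place of Assumption 2, suppose that each function $(x,u)\mapsto Q^\pi((i,x),u)$ belongs, up to an additive constant, to a symmetric convex class $\mathcal G$ bounded by $3/2$.

For $x_0\in\mathcal X$, define $\Phi_n^{x_0}$ as in Theorem 1, using the distribution $\nu$ and the class $\{h-h(x_0,0):h\in\mathcal G\}$. Then both bounds of Theorem 1 hold with $\max_{x_0}\Phi_n^{x_0}$ in place of $\Phi_n$.

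For the upper bound, back up $(i,x_0)$ from all transitions of mode $i$, with a weight chosen for $x_0$. Appendix A.1 applies because it uses no independence between states.

For the lower bound, take a maximizing $x_0$ and repeat the argument above with $(x,u)$ in place of $u$. Let every transition land in $(1,x_0)$ or $(2,x_0)$. The formulas for $B_1$ and $B_2$ are unchanged, and the span of $V^\pi$ is at most $\Delta+1/2\le1$.

### A.4 Proof of Theorem 2

Let $D=(d+k)/2$. For $\epsilon\in(0,1]$, put

$$
t=\max\{\epsilon,1-\gamma\},\qquad\theta=\epsilon/t,\qquad\ell=\theta^{1/\beta},
$$

with $\ell=1$ when $\beta=\infty$. Choose $\epsilon$ so that

$$
n\,\epsilon^2t^D\ell^d=1. \tag{6}
$$

Since $D\ge d/\beta$, the left side equals $n\max\{\epsilon^{2+D},\ \epsilon^{2+d/\beta}(1-\gamma)^{D-d/\beta}\}$. The solution is therefore unique, and $\epsilon^2$ is the rate in the theorem. Also, $\epsilon\ge1-\gamma$ exactly when $n\le(1-\gamma)^{-(2+D)}$. It remains to show $\mathcal R_n\asymp\epsilon$.

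**Upper bound.** Since $\epsilon\ge n^{-1/2}$, we may assume $n\ge L$. For $\tau\le1$, let $K_\tau$ be the uniform density on $[0,\tau]^k\times[-\sqrt\tau,\sqrt\tau]^{d-k}$. For every multi-index $j\ne0$ and every fixed $y\ge2$,

$$
\Big|\int u^jK_\tau\Big|\le\tau,\qquad\int|u|^yK_\tau\lesssim\tau,\qquad\int K_\tau^2\le\tau^{-D}. \tag{7}
$$

*Case $\epsilon\ge1-\gamma$.* Take $w_s=K_\epsilon/\mu_s\ge0$. Functions in $\mathcal F_\beta$ have bounded gradient at $0$ and satisfy $|f(u)-\nabla f(0)^\top u|\lesssim|u|^2$. By (6) and (7), $b(w_s)\lesssim\epsilon$ and $\|w_s\|_s^2/n\lesssim\epsilon^2$. Proposition 1 gives the bound.

*Case $\epsilon<1-\gamma=t$.* The monomials are linearly independent in $L^2(\mathcal U)$. So there are polynomials $\psi_j$ on $\mathcal U$, extended by zero, with

$$
\int u^i\psi_j=\mathbf 1\{i=j\}\qquad(0\le|i|\le m,\ 1\le|j|\le m).
$$

With $\tau=c_1t$ for a small constant $c_1$, define

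$$
G=K_\tau-\sum_{1\le|j|\le m}\Big(\int u^jK_\tau\Big)\psi_j,\qquad w_s(u)=\frac{G(u/\ell)}{\ell^d\mu_s(u)}.
$$

Then $\int G=1$, its moments of orders $1,\dots,m$ vanish, and $|G-K_\tau|\lesssim\tau$. For small enough $c_1$,

$$
N(w_s)=\int G^-\le t/4\le\eta/2.
$$

For polynomials the bias is zero. For finite $\beta$, Taylor's theorem and (7) give

$$
b(w_s)\lesssim\ell^\beta\int|u|^\beta|G|\lesssim\theta t=\epsilon.
$$

Finally, $\|w_s\|_s^2/n\lesssim\ell^{-d}t^{-D}/n=\epsilon^2$. Proposition 1 yields

$$
\big(\mathbb E\|\hat V-V^\pi\|_\infty^2\big)^{1/2}\lesssim\frac\epsilon{1-\gamma}=\theta, \tag{8}
$$

and hence $\mathcal R_n\lesssim\epsilon$.

**Lower bound.** On $[0,\infty)^k\times\mathbb R^{d-k}$, let

$$
\rho(u)=\frac1d\Big(\sum_{i\le k}u_i+\sum_{i>k}u_i^2\Big).
$$

For $\beta=\infty$, take $\Psi=\rho$ on $\mathcal U$. For finite $\beta$, take $\Psi=1-e^{-\rho/(1-\rho)}$ where $\rho<1$, and $\Psi=1$ elsewhere. In both cases $\Psi(0)=0$, $\min\{\rho,1\}\le\Psi\le1$, and every derivative of $\Psi$ is bounded.

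For a small constant $c\le1/16$, set

$$
e=c\epsilon,\qquad f(u)=-c\,\theta\,\Psi(u/\ell),\qquad\chi=(-f-e)_+ . \tag{9}
$$

For small $c$ we have $f\in\frac12\mathcal F_\beta$. This is immediate for $\beta=\infty$, and follows from $\theta=\ell^\beta$ and $\ell\le1$ otherwise. Since $\gamma\ge1/2$, we have $\eta\le1-\gamma\le t$, so $\chi\le c\theta\le\min\{e/\eta,1/4\}$. Moreover,

$$
g=f+e+\chi=c\epsilon\big(1-\Psi(u/\ell)/t\big)_+ .
$$

This function vanishes unless $\rho(u/\ell)<t$, and that set has volume $O(\ell^dt^D)$. By (6), $n\|g\|_s^2\lesssim c^2$. For small $c$, Proposition 2 with $f_0=0$ gives $\mathcal R_n\ge c\epsilon/2$. ∎

**The behavior policy mixes quickly.** In these instances $\Delta\le\theta/2$. If $t\le1/2$, then $p\ge2c(\rho-1/2)_+$. State 2 is left with probability $1-\lambda(1-p)\ge p$. The behavior policy therefore moves between states 1 and 2, in each direction, with probability bounded below independently of $n$ and $\gamma$.

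**The kinks can be removed.** Let $k=0$ and $\beta=\infty$. Keep $e$ and $f$, but take $g=e(1+f/(3e))_+^3$ and $\chi=g-f-e$. Since $1-x\le(1-x/3)_+^3\le1$ for $x\ge0$, we still have $0\le\chi\le-f$. The function $g$ is at most $e$ and vanishes unless $\rho<3t$, so the lower bound persists.

Since $|\nabla f|^2\lesssim c\theta|f|$, the second derivatives of $g$ and $\chi$ are $O(c\theta)$. By (4), those of $p$ are $O(1)$. Thus the mean rewards and transition probabilities have bounded second derivatives in the action. So does the backup of any bounded value function, which is the kind of regularity assumed in the error analysis of Lee et al. (2024).

### A.5 Proof of Theorem 3

Let $g_s=(\epsilon-q_s)_+$, which is proportional to the kernel in the statement. Using $\int(1-|x|^2)_+^2\,dx=8\omega_d/((d+2)(d+4))$, define

$$
I_s=\frac{\mu_s(0)}{2\sigma_s^2}\int g_s^2=\frac{2^{d/2+2}\omega_d}{(d+2)(d+4)}\,\frac{\mu_s(0)}{\sigma_s^2\sqrt{\det M_s}}\,\epsilon^{(d+4)/2},\qquad I=\min_sI_s.
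$$

We show that $n^*=(1+o(1))\log(1/\alpha)/I$. Throughout, $\epsilon$ is small enough that each $g_s$ is supported inside $\mathcal U$.

**Upper bound for $\mathcal C$.** Use (1) with a single block. By (3), $|\hat J-J|\le\max_s|\widehat{\mathbb E}_s[Z]|$. Fix a state and a sign, and put

$$
X=\frac{g_s(u)}{\mu_s(u)}(\pm Z-\epsilon).
$$

The event $\pm\widehat{\mathbb E}_s[Z]\ge\epsilon$ implies $\sum_iX_i\ge0$, including when all weights vanish. Since $g_s$ is even, the linear part of $f_s$ integrates to zero. Hence

$$
\mathbb EX\le\int g_s(q_s-\epsilon)=-\int g_s^2.
$$

Evaluating $|f_s|\le3$ at the coordinate vectors shows that $\|\zeta_s\|_\infty\le7/2$. On the support of $g_s$ we therefore have $|f_s|=O(\sqrt\epsilon)$ and $q_s\le\epsilon$. It follows that, uniformly over $\mathcal C$ and $\gamma$,

$$
|X|=O(\epsilon),\qquad\mathbb EX^2\le(1+o(1))\frac{\sigma_s^2}{\mu_s(0)}\int g_s^2.
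$$

Take $y=\mu_s(0)/\sigma_s^2$. The inequality $\exp(x)\le1+x+\frac12x^2\exp(|x|)$ gives $\mathbb E\exp(yX)\le1-(1-o(1))I_s$. By Markov's inequality and a union bound,

$$
\mathbb P(|\hat J-J|\ge\epsilon)\le2S\exp\big(-(1-o(1))nI\big).
$$

This proves the upper bound.

**Lower bound for $\mathcal C_{\rm quad}$.** Relabel the states so that $I=I_1$, and start in state 1. Put $v=\epsilon/(1-\gamma)\ge1$. Define $\mathcal M_\pm$ as follows, with rewards conditionally independent of next states.

- In state 1, the reward takes values in $\{\sigma_1,-\sigma_1\}$ and has mean $\pm g_1(u)$. The next state is 2 with probability $(q_1(u)-\epsilon)_+/\gamma$, and is 1 otherwise.
- In state 2, the reward is zero. The next state is 1 with probability $(1-\gamma)(v-1)/\gamma\le\epsilon/\gamma$, and is 2 otherwise.
- In any other state, the reward is zero and the next state is 1.

These distributions are valid for small $\epsilon$. The identities

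$$
g_1+\gamma v-(q_1-\epsilon)_+=v-q_1,\qquad\gamma(v-1)+(1-\gamma)(v-1)=v-1
$$

show that $V^\pi=\pm(v,v-1,\gamma v,\dots,\gamma v)$. Thus the span is $1$, $J=\pm\epsilon$, $f_1=\mp q_1$, and the other advantage functions vanish. The conditional variance of $Z$ is at most $\sigma_1^2+q_1$ in state 1, at most $\epsilon\le\sigma_2^2$ in state 2, and zero elsewhere. Both MDPs therefore belong to $\mathcal C_{\rm quad}$.

Let $\mathbb P_\pm$ be their data laws. Let $\mathbb P_0$ be the law with the same transitions in which the reward in state 1 is a fair sign times $\sigma_1$. With $x_i=g_1(u_i)/\sigma_1=O(\epsilon)$,

$$
\Lambda_\pm:=\log\frac{d\mathbb P_\pm}{d\mathbb P_0}=\sum_{i=1}^n\log\big(1\pm x_ir_i/\sigma_1\big),
$$

where the sum is over the transitions from state 1.

We have $\mathbb Ex_i^2=(2+o(1))I$. Under $\mathbb P_0$, the mean of $\Lambda_\pm$ is $\frac n2\mathbb E\log(1-x_i^2)=-(1+o(1))nI$, and its variance is at most $4nI$ for small $\epsilon$. By Chebyshev's inequality, each of the two events

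$$
\Lambda_\pm\ge-(1+o(1))nI-4\sqrt{nI}
$$

has $\mathbb P_0$-probability at least $3/4$.

For any estimator, one of $\{\hat J\le0\}$ and $\{\hat J\ge0\}$ has $\mathbb P_0$-probability at least $1/2$. The first event is a failure under $\mathcal M_+$, and the second is a failure under $\mathcal M_-$. Changing measure on its intersection with the corresponding event above gives

$$
\alpha\ge\tfrac14\exp\big(-(1+o(1))nI-4\sqrt{nI}\big).
$$

As $\alpha\to0$, this forces $nI\ge(1-o(1))\log(1/\alpha)$. Since $\mathcal C_{\rm quad}\subset\mathcal C$, the two bounds prove the theorem for both classes. ∎

### A.6 Proof of Theorem 4

Use the notation of Appendix A.4 and put $\kappa=\theta/\ell^2$. If $\epsilon\ge1-\gamma$, then $\kappa=1$. Otherwise (6) reads $n(1-\gamma)^{(d+4)/2}\theta^{2+d/\beta}=1$. In both cases $\kappa$ is the rate in the statement.

**Lower bound.** Take $e,f,\chi$ from (9), and let

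$$
f_0(u)=-\tfrac{c_2}2\big(2u_1^2+u_2^2+\dots+u_d^2\big).
$$

Choose $c_2>0$ so that $f_0\in\frac12\mathcal F_\beta$ and $|f_0|\le1/8$. Assume $\lambda_0\le c_2/2$, and take $c\le c_2/2$ in (9).

We have $\nabla^2f(0)=-y\,\mathrm{Id}$ with $y=2c\kappa/d\le c_2/2$. Proposition 2 therefore gives two MDPs in the class, whose Hessians at state 1 are

$$
-\operatorname{diag}(2c_2\pm y,\ c_2\pm y,\dots,c_2\pm y).
$$

By (2), the first diagonal entries of their metrics are

$$
\Big(\frac{2c_2\pm y}{c_2\pm y}\Big)^{1-1/d}.
$$

Since $d\ge2$, these differ by at least a constant times $\kappa$. The two-point argument gives the lower bound.

**Upper bound.** The possible Hessians lie in a fixed compact set $\mathcal H$ of nonsingular symmetric matrices. The map $A^*$ is smooth near every such matrix, so it is bounded and Lipschitz on $\mathcal H$. This settles the cases $\epsilon\ge1-\gamma$ and $n<L$, in which $\kappa\gtrsim1$.

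In the remaining case it suffices to estimate $H$ with expected error $O(\kappa)$, since moving the estimate to a nearest point of $\mathcal H$ at most doubles its error. Take $\hat V$ satisfying (8). For $|j|=2$, estimate $\partial^jf_1(0)$ from the transitions of state 1 by

$$
\frac1n\sum_iW(u_i)\big(r_i+\gamma\hat V(s_i')-\hat V(1)\big),\qquad W(u)=\frac{j!\,\psi_j(u/\ell)}{\ell^{d+2}\mu_1(u)}.
$$

The moment conditions on $\psi_j$ and Taylor's theorem give $\mathbb E[Wf_1]=\partial^jf_1(0)+O(\kappa)$, with no error for polynomials. By (6) and $\epsilon\le\theta$,

$$
\mathbb E|W|\lesssim\ell^{-2},\qquad\frac{\mathbb EW^2}n\lesssim\frac{1}{n\ell^{d+4}}=\frac{\epsilon^2t^D}{\ell^4}\le\kappa^2.
$$

With $V^\pi$ in place of $\hat V$, the estimator therefore has root mean squared error $O(\kappa)$.

Using $\hat V$ changes it by at most $2\|\hat V-V^\pi\|_\infty\cdot\frac1n\sum_i|W(u_i)|$. The last factor has root mean square $O(\ell^{-2})$, because $\kappa\le\ell^{-2}$. By (8) and the Cauchy–Schwarz inequality, the expected change is $O(\theta/\ell^2)=O(\kappa)$. ∎
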